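# Linear convergence of a weighted interior point method for control constrained tracking problems with singular arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior point method in function space is analyzed for control constrained linear initial value problems with a quadratic tracking cost. No strict convexity in the control and no particular switching structure are assumed. The system and output matrices must be smooth, and each input must reach the tracked output after a fixed number of integrations. Several inputs must do so in mutually orthogonal directions. This covers every time invariant single input system whose output depends on the control.

The method uses a duality gap parameter that varies in time. It reduces a bound on the cost error by a fixed factor within a number of inexact Newton steps that depends only on the system and output matrices. This carries Weiser's linear convergence theorem from problems that decouple in time to coupled ones. An example shows that short steps along the usual central path cannot achieve this. The constants are not of practical size.

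**Keywords:** optimal control, singular arcs, interior point methods in function space, inexact Newton methods

**AMS classification:** 90C51, 49N10, 49M15, 65K05

## 1 Introduction

An interior point method that converges linearly in function space needs only $\mathcal O(\log(1/\text{tol}))$ linear boundary value problems to reach the accuracy tol. WEISER [13] proved such a result for control constrained problems with a linear cost. These problems split into independent linear programs after one adjoint solve, and his proof uses this splitting.

For problems that are coupled in time, linear or superlinear rates were obtained by WEISER [14], WEISER, GÄNZLER, AND SCHIELA [15], SCHIELA AND WEISER [11], and ULBRICH AND ULBRICH [12]. These results rest on a positive control cost or a strengthened Legendre-Clebsch condition. MALISANI [10] proves convergence of the barrier subproblems for control affine problems, without a bound on the number of Newton steps. LOISEL [9] obtains polylogarithmic step counts for elliptic problems under regularity hypotheses.

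After discretization with $n$ unknowns, the standard bound is $\mathcal O(\sqrt n)$ steps per digit. LEE AND SIDFORD [8] replace $n$ by a rank, up to logarithms, but a tracking term has infinite rank. The methods of DONG, LEE, AND YE [4] and JIANG, KYNG, AND ZÖCKLEIN [7] reduce the arithmetic cost. They do not give a Newton step count independent of $n$.

Here we add a quadratic tracking term to the cost and require no control cost. The solution may then have singular arcs of any order and infinitely many switchings, as in Fuller's problem. For the smooth systems satisfying the order and orthogonality condition (O) below, the main result (Theorem 4) is
$$\text{cost error after } j \text{ phases}\ \le\ C\mu_0\,2^{-5j/8},$$
where each phase consists of a fixed number of inexact Newton steps. The target, the bounds, and the control cost enter only through the initial value $\mu_0$. We know of no earlier linear rate for this class. The gain over [13] lies in the problem class; the explicit factor given there for decoupled problems is not improved.

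Several ingredients are borrowed. Nonuniform gap parameters go back to target following [6], and their selection by a sensitivity function follows [8]. The control is eliminated as in [15]. Doubling weights on violated conditions is due to CLARKSON [1], and averaging the rounds resembles [2]. The mesh is a stopping time construction like those used for Schrödinger operators [5]. Lemma 2 averages Cramer's rule, as in volume sampling [3].

Section 2 states the problem and the algorithm. Section 3 proves a localization estimate and convergence of the corrector. Section 4 contains the main result and the counterexample for a constant gap parameter.

**Notation.** Intervals are half open, except that they contain $1$ if they end there. For an interval $I$, we write $nI$ for the concentric interval of length $n|I|$, intersected with $[0,1]$. We set $z_-=\max(-z,0)$. Constants $C$ depend only on the orders and constants in assumption (A) below. Constants $C_\Lambda$ may also depend on the parameter $\Lambda$.

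## 2 Weighted interior point method

**Setting.** We consider
$$\text{minimize}\quad \frac12\int_0^1|Ey-z_d|^2\,dt+\sum_{i=1}^{n_u}\int_0^1\varphi_i(t,\xi_i(t))\,dt \tag{1}$$
subject to
$$\dot y=Ay+b_0+\sum_{i=1}^{n_u}b_i\xi_i,\qquad y(0)=y_0,\qquad \underline\xi_i\le\xi_i\le\overline\xi_i .$$
The functions $A,E,b_1,\dots,b_{n_u}$ are $C^\infty$. We assume $b_0\in L_1$, $z_d\in L_2$, and $\underline\xi_i,\overline\xi_i\in L_\infty$. Each $\varphi_i$ is measurable. The function $\varphi_i(t,\cdot)$ is convex and continuous on the admissible interval, and its maximum modulus is integrable in $t$. Linear terms in $y$ can be moved into the $\varphi_i$ by an adjoint solve.

Put $b_i^1=b_i$ and $b_i^{j+1}=\dot b_i^j-Ab_i^j$. Our structural assumption is:

**(O)** There are $k_i\ge1$ with $Eb_i^j\equiv0$ for $j<k_i$, such that the vectors $d_i(t)=E(t)b_i^{k_i}(t)$ are nonzero and mutually orthogonal for every $t$.

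For one input and constant coefficients, (O) holds unless $Ey$ is independent of the control. It also holds for $\dot y=Ay+\xi$ with $E$ the identity and any smooth $A$.

*Remark 1.* Suppose a vector control ranges over nonempty, uniformly bounded polytopes, has a bounded linear cost, and acts through one scalar signal $\xi_i$. Then it fits (1), with $\varphi_i$ the value of a pointwise linear program. Controls that do not influence $Ey$ contribute only pointwise linear programs. In [13] all controls are of the latter kind. We regard such pointwise problems as solved.

**Reduced problem.** Let $\Gamma$ be the disjoint union of $n_u$ copies of $[0,1]$. On the $i$-th copy, $k$ means $k_i$. Let $X$ be the space of functions on $\Gamma$ that are $H^k$ on each copy, and let
$$\|v\|_\circ=\max_{j<k}\|v^{(j)}\|_{L_\infty},\qquad H=\{v\in X:\ v^{(j)}(1)=0\text{ for }j<k\text{ on each copy}\}.$$
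Let $S$ map $\xi$ to $Ey$, for $y_0=0$ and $b_0=0$. We need the following property of a scalar product $a$ on $H$.

**(A)** The norm $\|v\|_a$ is equivalent to $\|v^{(k)}\|_{L_2}$, and for some bounded function $\rho$,
$$\Big|a(v,v')-\int_\Gamma\rho\,v^{(k)}v'^{(k)}dt\Big|\le C\|v\|_\circ\|v'\|_a .$$

**Lemma 1.** *Under (O) there is a scalar product with (A) such that $a(S^*S\xi,v)=\int_\Gamma\xi v\,dt$ for all $\xi\in L_1(\Gamma)$ and $v\in H$.*

*Proof.* The function $v=S^*z$ has components $b_i^T\lambda$, where $-\dot\lambda=A^T\lambda+E^Tz$ and $\lambda(1)=0$. Differentiation gives $v_i^{(j)}=(b_i^{j+1})^T\lambda$ for $j<k_i$. Hence $v\in H$, and
$$v^{(k)}=\mathcal Tz=\mathcal T_1z-\mathcal T_0z,\qquad(\mathcal T_1z)_i=(b_i^{k_i+1})^T\lambda,\qquad(\mathcal T_0z)_i=d_i^Tz .$$
The operator $\mathcal T$ maps $L_2$ onto $L_2$. Indeed, to obtain $\mathcal Tz=\phi$, solve the adjoint equation with the feedback $z=\sum_i d_i\big((b_i^{k_i+1})^T\lambda-\phi_i\big)/|d_i|^2$.

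Thus $\mathcal G=\mathcal T\mathcal T^*$ is boundedly invertible, and $a(v,v')=\langle\mathcal G^{-1}v^{(k)},v'^{(k)}\rangle$ satisfies the stated identity and the norm equivalence.

With $\rho=|d_i|^{-2}$ on the $i$-th copy, orthogonality gives $\mathcal G=\rho^{-1}+\mathcal V$, where $\mathcal V=\mathcal T\mathcal T_1^*-\mathcal T_1\mathcal T_0^*$. Both $\mathcal T_1$ and $\mathcal T_1^*$ are Volterra operators with smooth kernels. One integration by parts therefore yields $\|\mathcal V\rho v^{(k)}\|_{L_2}\le C\|v\|_\circ$. The identity $\mathcal G^{-1}=\rho-\mathcal G^{-1}\mathcal V\rho$ now proves (A). $\square$

Let $\Omega=\{(i,t,\eta):\underline\xi_i(t)<\eta<\overline\xi_i(t)\}$, with $dm=\frac12\,dt\,d\eta$. To $u:\Omega\to[-1,1]$ we associate the admissible control
$$\xi_i=\underline\xi_i+\tfrac12\int(1+u)\,d\eta .$$
The right derivative $\partial_\eta\varphi_i$ is nondecreasing, so
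$$\varphi_i(t,\xi_i)\le\varphi_i(t,\underline\xi_i)+\tfrac12\int(1+u)\,\partial_\eta\varphi_i\,d\eta,$$
with equality for $u=\operatorname{sign}(\xi_i-\eta)$. Replace each $\varphi_i$ in (1) by this right hand side. The infimum is unchanged, and up to a constant we obtain
$$\text{minimize}\quad J(u)=\frac12\int u\,Ku-\int cu\quad\text{subject to}\quad|u|\le1. \tag{2}$$
Here $c$ is integrable, and $Kf\in H$ is defined by $a(Kf,v)=\int fv$ for all $v\in H$. The cost error of $\xi$ is at most $J(u)-\inf J$.

From now on $(\Omega,m)$ may be **any** finite measure space with $m(\Omega)>0$ and a measurable map to $\Gamma$. Functions on $\Gamma$ are also read as functions on $\Omega$. Integrals without differential refer to $m$, and $\int_I$ extends over the points mapped into $I$. Functions on $\Omega$ are defined everywhere.

**Mesh.** Let $\nu$ be a finite measure on an interval $I$. Define
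$$M=\min_\pi\int|\pi|\,d\nu,\qquad Z_j=\int|\Delta(t_1,\dots,t_j)|\,d\nu^j,\qquad\hat M=Z_k/Z_{k-1}.$$
Here $\pi$ ranges over monic polynomials of degree $k-1$, $\Delta$ is the Vandermonde determinant, $Z_0=1$, and $0/0=0$. Projecting roots shows that the minimum is attained with all roots in $\bar I$.

If $q$ is the polynomial of degree $<k$ interpolating $v$ at $t_1,\dots,t_k\in\bar I$, possibly repeated, then for each $i$ and $t\in I$,
$$|v(t)-q(t)|\le|I|^{1/2}\|v^{(k)}\|_{L_2(I)}\prod_{j\ne i}|t-t_j|. \tag{3}$$
Indeed, the error is this product times a difference of two divided differences of order $k-1$. Each of these is a value of $v^{(k-1)}/(k-1)!$.

**Lemma 2.** *We have $M\le\hat M\le kM$. If $Z_k>0$, the function*
$$b(t)=\frac{k}{Z_k}\int|\Delta(t,t_2,\dots,t_k)|\,d\nu^{k-1}$$
*satisfies $\int b\,d\nu=k$, $b\le k|I|^{k-1}/\hat M$, and*
$$|v(t)|\le b(t)\Big(\int|v|\,d\nu+M|I|^{1/2}\|v^{(k)}\|_{L_2(I)}\Big)\qquad(v\in H^k(I),\ t\in I).$$

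*Proof.* Integrating over one variable gives $Z_k\ge MZ_{k-1}$. For distinct nodes and the optimal $\pi$,
$$1=\sum_i\frac{\pi(t_i)}{\prod_{j\ne i}(t_i-t_j)} .$$
Taking absolute values, multiplying by $|\Delta|$, and integrating gives $Z_k\le kMZ_{k-1}$. If $Z_{k-1}=0$, then $M=0$.

The same identity shows $\min_i\prod_{j\ne i}|t-t_j|\le\sum_i|\pi(t_i)L_i(t)|$, where $L_i$ are the Lagrange polynomials. By (3),
$$|v(t)|\le\sum_i|L_i(t)|\Big(|v(t_i)|+|I|^{1/2}\|v^{(k)}\|_{L_2(I)}|\pi(t_i)|\Big).$$
Integrate this against $|\Delta|\,d\nu^k/Z_k$, noting that $|L_i(t)\Delta|$ is $|\Delta|$ with $t_i$ replaced by $t$. This proves the last claim. The other two follow from the definition of $b$. $\square$

Now let $\mu>0$, and let $0\le x\le1$ be a measurable function on $\Omega$. Write $M_x(I)$ and $\hat M_x(I)$ for these quantities when $\nu$ is the image of $x\,dm$ on $I$.

A dyadic interval $I'$ is *marked* if $\hat M_x(3I')>\sqrt{\mu/|I'|}$. Starting from the copies of $[0,1]$, bisect $I$ whenever $3I$ contains a marked $I'$ with $|I'|\le|I|$. Marked intervals are longer than $\mu/(k\,m(\Omega))^2$, so the process stops. The result is the mesh $\mathcal M(x,\mu)$. Its cells satisfy
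$$M_x(3I)\le\sqrt{\mu/|I|}. \tag{4}$$
Adjacent cells differ in length by a factor of at most 2. Otherwise the parent $\hat I$ of the smaller cell would have $3\hat I\subset3I$, and the larger cell $I$ would have been bisected too.

On each cell, apply Lemma 2 to the image of $x\,dm$ plus $\sqrt\mu\,|I|^{-k-1/2}dt$. We call $\beta_x=\mu b$ the *sensitivity*.

**Local norms.** For $v\in X$ and an interval $I$ let
$$Y_I=\mu^{-1/2}\max_{j<k}|I|^{j+1/2-k}\|v^{(j)}\|_{L_\infty(I)},\qquad N_I=\mu^{-1/2}\|v^{(k)}\|_{L_2(I)}+\mu^{-1}\int_Ix|v| .$$
Set $[v]_I=Y_I+N_I$ and $[v]=\max_{I\in\mathcal M(x,\mu)}[v]_I$. We also use
$$\|v\|_{x,\mu}=\mu^{-1/2}\big(\|v^{(k)}\|_{L_2}+\|v\|_\circ\big)+\mu^{-1}\int x|v| .$$
By (4), the measure defining $\beta_x$ has $M\le2\sqrt{\mu/|I|}$. Lemma 2 thus gives, on every cell,
$$|v|\le2\beta_x[v]_I,\qquad\int_Ix\beta_x\le k\mu. \tag{5}$$

**Centered points.** The iterates are triples $(u,p,s)$ of integrable functions with $|u|<1$ and $|p|<s$. Here $p$ approximates the switching function $c-Ku$, and $(s\pm p)/2$ are the multipliers of the two bounds. The slack is $x=1-|u|$. The gap density is $w=s-pu\ge xs$.

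A triple is *$\mu$-centered* if

- **(C1)** $e=p-c+Ku$ lies in $H$, and $\|e\|_a\le\sqrt\mu$;
- **(C2)** $\int_Iw\le\mu$ for all $I\in\mathcal M(x,\mu)$;
- **(C3)** $|v|\le\Lambda s\|v\|_{x,\mu}$ on $\Omega$ for all $v\in X$.

The algorithm has three parameters: $0<\epsilon\le1/4$, an integer $\Lambda\ge1/\epsilon$, and an integer $n_\tau\ge\Lambda$. They will be fixed in this order.

**Clusters and reduced bounds.** Let $(u_0,p_0,s_0)$ be $\mu$-centered, with associated $x_0,w_0,e_0$. Split each cell of $\mathcal M(x_0,\mu)$ into $\Lambda^4$ equal pieces.

On a piece, the functions $q/s_0$ with $\deg q<k$ are bounded by (C3). Choose a basis $g_1,g_2,\dots$ of their span as follows. Pick $g_1$ with $|g_1|\le2$ and value $1$ at some point, pass to the subspace vanishing at that point, and repeat. Every $g$ in the span then has coefficients of modulus at most $3^k\sup|g|$.

The *clusters* are the level sets, within a piece, of
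$$\big(\lfloor\Lambda^2p_0/s_0\rfloor,\ \lfloor\Lambda^2g_1\rfloor,\ \lfloor\Lambda^2g_2\rfloor,\dots\big).$$
A cell contains at most $n_Q=\Lambda^4(5\Lambda^2)^{1+\max k_i}$ clusters. On a cluster $Q$ put
$$\theta=\min\Big\{1,\ \max\Big\{\frac{2w_0}{s_0},\ \frac{\Lambda\mu}{\int_Qs_0}\Big\}\Big\},$$
with $1/0=\infty$. Let $\Omega'=\{\theta<1\}$ and $\sigma=\operatorname{sign}p_0$. During a phase, the control is confined to
$$B=\sigma(1-\theta)+[-\theta,\theta]\subset[-1,1].$$
By (C2), every cell satisfies
$$\int_I\theta s_0\le\Theta\mu,\qquad\Theta=2+\Lambda n_Q. \tag{6}$$

**Barrier equation.** Let $\Psi(z)=z/(1+\sqrt{1+z^2})$. For a weight function $\omega>0$ define
$$\psi(p)=\sigma(1-\theta)+\theta\,\Psi(p/\omega),\qquad h(p)=\omega+\sqrt{\omega^2+p^2}.$$
Then $u=\psi(p)$ is the control law of the logarithmic barrier on $B$, with the pointwise gap parameter $\theta\omega$.

We reach the solution of $u=\psi(c-Ku)$ by a homotopy for $v=p-p_0\in H$:
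$$F_\tau(v)=v+Kf_\tau(v)+\tau e_0,$$
$$f_\tau(v)=(1-\tau)\,x_0\Psi(v/s_0)+\tau\big(\psi(p_0+v)-u_0\big).$$
Note that $F_0(0)=0$. For problem (1), a Newton step for $F_\tau$ is one linear boundary value problem in the state and the adjoint.

**Algorithm 1.** Let $\mu_0=\max\{4m(\Omega)^2,\,2\int|c|\}$ and $n_\omega=1+\lceil\log_2(\Lambda\Theta/\epsilon)\rceil$. Start with $\mu=\mu_0$ and $(u_0,p_0,s_0)=(0,\,c,\,|c|+\sqrt{\mu_0})$. Repeat the following *phase*.

1. Form the mesh, the clusters, and $\theta$. Set $\omega_1=\epsilon s_0/\Theta$.
2. For the *rounds* $l=1,\dots,n_\omega$, with $\omega=\omega_l$:
   - Set $v=0$. For $\tau=1/n_\tau,2/n_\tau,\dots,1$, take one step $v\leftarrow v+\delta v$, where
   $$F_\tau'(v)\,\delta v=-F_\tau(v)+r,\qquad\|r\|_a\le\sqrt\mu/n_\tau^2 .$$
   - With $v$ the iterate before the last step, set
   $$p_l=p_0+v+\delta v,\qquad u_l=u_0+f_1(v)+f_1'(v)\,\delta v .$$
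   - Set $x_l=1-|u_l|$ and $h_l=h(p_l)$. Set $s_l=\sigma p_l$ on $\Omega'$ and $s_l=h_l$ elsewhere.
   - Set $\omega_{l+1}=2\omega_l$ on $S_l=\{\beta_{x_l}>\Lambda^{7/8}h_l\text{ and }\omega_l<\Lambda s_0\}$, and $\omega_{l+1}=\omega_l$ elsewhere.
3. With $\alpha_0=\epsilon$ and $\alpha_l=(1-\epsilon)/n_\omega$ for $l\ge1$, form
$$(u_+,p_+,s_+)=\sum_{l\ge0}\alpha_l\,(u_l,p_l,s_l).$$
Continue with this triple and $\mu/2$.

*Remark 2.* As in [13], we count Newton systems rather than arithmetic operations. The other steps do not involve $K$. They use pointwise evaluations, integrals over dyadic intervals and clusters, and approximate suprema.

## 3 Inexact Newton Corrector

We first show that an estimate given cell by cell produces a bound on every cell, however many cells there are. Convergence of the corrector is then a consequence.

**Properties of the mesh.**

**Lemma 3.** *Let $I$ be dyadic and $\alpha\ge1$. If $M_x(3I)\le\alpha\sqrt{\mu/|I|}$, then $I$ meets at most $C\alpha^{3/4}$ cells of $\mathcal M(x,\mu)$.*

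*Proof.* The number of cells is at most 2 plus the number of bisected intervals properly contained in $I$. Each of these is bisected because of a marked $I'$ with $3I'\subset3I$. A marked $I'$ of length $2^{-j}|I|$ accounts for at most $3j$ of them.

Let $n_j$ be the number of such $I'$. Clearly $n_j\le3\cdot2^j$. For fixed $j$, the intervals $3I'$ overlap at most threefold. Testing with the optimal polynomial for $3I$ gives
$$n_j2^{j/2}\sqrt{\mu/|I|}\le\sum_{I'}kM_x(3I')\le3kM_x(3I),$$
so $n_j\le3k\alpha2^{-j/2}$. Therefore $\sum_jjn_j\le C\alpha^{2/3}\log(2\alpha)\le C\alpha^{3/4}$. $\square$

Number the cells of each copy consecutively. Let $d(I,I')$ be the distance of their indices, and $d=\infty$ for different copies.

**Lemma 4.** *There is $\kappa\in(0,1)$, depending only on the orders, such that every cell satisfies*
$$[v]_I\le C\sum_{I'}\kappa^{d(I,I')}N_{I'}\qquad(v\in H).$$
*Moreover, $[v]\le C\|v\|_{x,\mu}$ for $v\in X$.*

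*Proof.* On a copy with a single cell, both claims are immediate from the boundary conditions and the definition of $\|\cdot\|_{x,\mu}$. On the other copies we prove the first claim for all $v\in X$, which implies the second.

Let $I$ be a cell, and let $U$ be its neighborhood of radius $5|I|$. Suppose $I'$ meets $U$ and $|I'|\le6|I|$. Taylor's formula gives
$$Y_I\le C(|I'|/|I|)^{1/2}Y_{I'}+C\mu^{-1/2}\|v^{(k)}\|_{L_2(\operatorname{co}(I\cup I'))}, \tag{7}$$
where co denotes the convex hull. Fix $\vartheta\in(0,1)$ with $C\vartheta^{1/2}\le1/2$, and let $n_0=\lceil11/\vartheta\rceil+2$.

If a cell shorter than $\vartheta|I|$ meets $U$, apply (7) to the nearest such cell. Its index distance from $I$ is at most $n_0$.

Otherwise at most $n_0$ cells meet $U$. The parent of $I$ was bisected, so there is a marked $I'$ with $|I'|\le2|I|$ and $3I'\subset U$. Lemma 2 gives
$$\mu^{-1/2}|3I'|^{1/2-k}\|v\|_{L_\infty(3I')}\le kN_{3I'}.$$
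The standard bound for intermediate derivatives then gives $Y_{3I'}\le CN_{3I'}$. Now apply (7) to $3I'$.

In both cases,
$$Y_I\le\tfrac12\max_{d(I,I')\le n_0}Y_{I'}+C\sum_{d(I,I')\le n_0}N_{I'} .$$
Choose $\kappa^{n_0}=2/3$ and put $\hat Y_I=\max_{I'}\kappa^{d(I,I')}Y_{I'}$. Then $\hat Y_I\le\frac34\hat Y_I+C\sum_{I'}\kappa^{d(I,I')}N_{I'}$, and the claim follows. $\square$

**Localization.**

**Theorem 1.** *Let $0<g\le g_0$, let $v,e\in H$, and let $f$ and $\gamma\ge0$ be integrable. Assume*
$$v+Kf=e,\qquad\|e\|_a^2\le g\mu,\qquad fv+\gamma\ge x|v|,$$
*and $\int_I\gamma\le g\mu$ for all $I\in\mathcal M(x,\mu)$. Then*
$$[v]^2\le C(g_0)\,g,\qquad\int_I(fv+\gamma)\le C(g_0)\,g\mu\quad\text{for all }I\in\mathcal M(x,\mu).$$

*Proof.* In this proof, constants may depend on $g_0$. Put
$$\mathcal E_I=\mu^{-1}\Big(\|v^{(k)}\|^2_{L_2(I)}+\int_I(fv+\gamma)\Big),\qquad\mathcal F_I=\sum_{I'}\kappa^{d(I,I')}\mathcal E_{I'} .$$
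Since $N_I\le\sqrt{\mathcal E_I}+\mathcal E_I$, Lemma 4 gives $[v]_I\le C(\sqrt{\mathcal F_I}+\mathcal F_I)$. For $G\ge1$ we thus have
$$\mathcal F_I\le Gg\quad\Longrightarrow\quad[v]_I\le CG\sqrt g. \tag{8}$$
It suffices to prove $\mathcal F_I\le Cg$ for all cells.

Let $1\le G_1\le G_2$. A *run* is a maximal sequence of consecutive cells with $\mathcal F_I>G_1g$. Select the runs that contain a cell with $\mathcal F_I>G_2g$. Let $n_R$ be their number and $R$ the set of their cells. At most $2n_R$ *border cells* adjoin these runs, and they satisfy $\mathcal F_I\le G_1g$. All cells outside $R$ satisfy $\mathcal F_I\le G_2g$.

Choose a smooth $0\le\chi\le1$ that equals $1$ on $R$ and vanishes outside $R$ and the border cells. On a border cell $I$ we can arrange $|\chi^{(j)}|\le C|I|^{-j}$. Testing the equation with $\chi v\in H$ gives
$$\|\chi v\|_a^2+\int\chi fv=a(e,\chi v)-a\big((1-\chi)v,\chi v\big).$$
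Since $fv+\gamma\ge0$,
$$\int\chi fv\ge\sum_{I\in R}\int_I(fv+\gamma)-3|R|g\mu .$$

The product of the $k$-th derivatives of $(1-\chi)v$ and $\chi v$ vanishes outside the border cells. By (8), its modulus has integral at most $CG_1^2n_Rg\mu$. Also by (8), $\|(1-\chi)v\|_\circ\le CG_2\sqrt{g\mu}$. Using (A) and Young's inequality, we obtain
$$\sum_{I\in R}\mathcal E_I\le Cg\big(|R|+G_1^2n_R+G_2^2\big).$$

For a cell $I$ in a run, the terms of $\mathcal F_I$ from outside the run sum to at most $\sum\kappa^{d(I,I')}\mathcal F_{I'}$, where $I'$ ranges over the border cells of that run. Hence
$$\Sigma:=\sum_{I\in R}\mathcal F_I\le C_1g\big(|R|+G_1^2n_R+G_2^2\big),$$
with $C_1\ge1$ independent of $G_1$ and $G_2$.

On the other hand, $\Sigma\ge G_1g|R|$ and $\Sigma\ge G_2gn_R$. The choice $G_1=4C_1$ and $G_2=4C_1G_1^2$ therefore gives $\Sigma\le2C_1G_2^2g$. Together with the bound outside $R$, this proves the theorem. $\square$

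**Consequences of centrality.** From here through Theorem 3, the triple $(u_0,p_0,s_0)$ is $\mu$-centered. Cells and $[\,\cdot\,]$ refer to $\mathcal M(x_0,\mu)$ unless stated otherwise.

**Lemma 5.** *The following hold for $v\in X$.*

*(a) $|v|\le C\Lambda s_0[v]$.*

*(b) For each cell there is a monic $\pi_I$ of degree $k-1$ with $\sqrt{\mu|I|}\,|\pi_I|\le C\Lambda s_0$ on $2I$.*

*(c) On each cluster, $p_0/s_0$ varies by at most $\Lambda^{-2}$, and $v/s_0$ varies by at most $C[v]/\Lambda$.*

*(d) If a cluster $Q$ meets $\Omega'$, then $\sigma$ is constant on $Q'=Q\cap\Omega'$, and $\int_{Q'}\theta s_0\ge\Lambda\mu/2$.*

*Proof.* (a) Take a cutoff $\chi$ equal to $1$ on the cell $I$ and vanishing outside $2I$. The interval $2I$ is covered by $I$ and its neighbors, so $\|\chi v\|_{x_0,\mu}\le C[v]$. Apply (C3) to $\chi v$.

(b) Let $\pi_I$ be optimal for $M_{x_0}(3I)$, with roots in the closure of $3I$. Take a cutoff $\chi$ equal to $1$ on $2I$ and vanishing outside $3I$. By (4), $\|\chi\pi_I\|_{x_0,\mu}\le C(\mu|I|)^{-1/2}$. Apply (C3).

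(c) The first claim holds by definition. On the piece containing the cluster, interpolate $v$ at the projections of the roots of $\pi_I$ onto the closed piece and at one further point. By (3) and (b), the interpolant $q$ satisfies $|v-q|\le Cs_0[v]/\Lambda$ there. By (a), $|q/s_0|\le C\Lambda[v]$. The coefficients of $q/s_0$ are therefore at most $C\Lambda[v]$, and each basis function varies by at most $\Lambda^{-2}$ on the cluster.

(d) On $\Omega'$ we have $w_0<s_0/2$, hence $|p_0|>s_0/2$. So $\sigma$ is constant on $Q'$ by (c). Next, $\theta_Q=\Lambda\mu/\int_Qs_0$ is less than $1$, and therefore $s_0\le2w_0$ on $Q\setminus Q'$. Thus
$$\int_{Q'}\theta s_0\ge\theta_Q\int_{Q'}s_0\ge\Lambda\mu-2\mu\ge\Lambda\mu/2.\qquad\square$$

**Lemma 6.** *We have $x_0\le\theta$ and $u_0\in B$. Let $|u-\psi(p)|\le\theta\omega/(2h)$, where $h=h(p)$. Put $x=1-|u|$ and*
$$D=(u-u_0)(p-p_0)+2w_0+3\theta\omega .$$
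*Let $s=\sigma p$ on $\Omega'$ and $s=h$ elsewhere. Then:*

*(a) $u\in B$ and $\theta\omega\le2xh$.*

*(b) $s-pu\le3\theta\omega$, and $(u-u')p\ge-3\theta\omega$ for all $u'\in B$.*

*(c) $D\ge xs_0+x_0|p-p_0|$ everywhere, and $D\ge\theta(\sigma p)_-$ on $\Omega'$.*

*Proof.* Outside $\Omega'$ we have $B=[-1,1]$. On $\Omega'$ we have $\sigma u_0>0$ and $x_0\le w_0/s_0\le\theta/2$. So $u_0$ lies in $B$ at distance $x_0$ from its boundary. On $\Omega'$, its distance from the end opposite to $\sigma$ is at least $\theta$.

From $\Psi(p/\omega)=p/h$ we get $1-|\Psi|\ge\omega/h$ and $h-p\Psi=2\omega$. Write $u=\sigma(1-\theta)+\theta\tilde u$. Then
$$1-|\tilde u|\ge\frac{\omega}{2h},\qquad h-p\tilde u\le3\omega .$$
Since $x\ge\theta(1-|\tilde u|)$ and $h\ge|p|$, (a) and (b) follow.

Furthermore, $(u_0-u)p_0=s_0-p_0u-w_0\ge xs_0-w_0$. With (b) this gives
$$D\ge xs_0+w_0+\max_{u'\in B}(u'-u_0)p .$$
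The maximum is at least $x_0|p|\ge x_0|p-p_0|-w_0$. On $\Omega'$ it is also at least $\theta(\sigma p)_-$. $\square$

**Newton convergence.**

**Theorem 2.** *Let $n_\tau$ be sufficiently large in terms of $\Lambda$ and the constants in (A). Assume $\omega_1\le\omega_l\le2\Lambda s_0$ and $\int_I\theta\omega_l\le\mu$ for all cells. Then round $l$ is well defined, and $(u_l,p_l)$ satisfies the hypothesis of Lemma 6. Moreover,*
$$\|p_l-c+Ku_l\|_a\le\sqrt\mu/n_\tau^2,\qquad[p_l-p_0]\le C,\qquad\int_ID_l\le C\mu \tag{9}$$
*for all cells, where $D_l$ is the function $D$ of Lemma 6. The constant $C$ is independent of $\epsilon$ and $\Lambda$.*

*Proof.* The function $f_\tau$ is bounded and increasing in $v$. Hence $F_\tau$ is the gradient of a strongly convex functional on $H$, and it has a unique zero $v_\tau$.

Put $\gamma=2w_0+3\theta\omega_l$, so that $\int_I\gamma\le5\mu$. Lemma 6(c) and $z\Psi(z)\ge|z|-1$ give $f_\tau(v)v+\gamma\ge x_0|v|$. Theorem 1 yields $[v_\tau]\le C_2$ for all $\tau$, with $C_2$ independent of $\epsilon$ and $\Lambda$.

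On the convex set $\{[v]\le C_2+1\}$ we have $|v|\le C\Lambda s_0$ by Lemma 5(a). Also $C_\Lambda^{-1}\le\omega_l/s_0\le C_\Lambda$. Consequently, on this set,
$$\frac{x_0}{C_\Lambda s_0}\le f_\tau'\le\frac{C_\Lambda\theta}{s_0},\qquad|f_\tau''|\le\frac{C_\Lambda\theta}{s_0^2},\qquad|\partial_\tau f_\tau|\le3\theta. \tag{10}$$
The function $1/s_0$ is bounded by (C3). So the Newton systems are uniquely solvable by the Lax-Milgram lemma.

Next we prove a linear estimate. Let $W$ obey the bounds on $f'_\tau$ in (10). We claim that
$$v+K(Wv+r_1)=r_2,\quad|r_1|\le\varrho\theta,\quad\|r_2\|_a\le\varrho\sqrt\mu\quad\Longrightarrow\quad[v]\le C_\Lambda\varrho. \tag{11}$$
We have $Wv^2\ge x_0|v|-C_\Lambda w_0$. By (6) and Lemma 5(a), $\int_I|r_1v|\le C_\Lambda\varrho[v]\mu$. If $\varrho\le1$ and $\varrho[v]\le1$, Theorem 1 with $\gamma=C_\Lambda w_0+|r_1v|$ therefore gives $[v]\le C'_\Lambda$.

The claim is homogeneous, so for $v\ne0$ we may scale to $[v]=C'_\Lambda+1$. Then necessarily $\varrho>1/(C'_\Lambda+1)$. This proves (11).

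Subtract the equations for $v_\tau$ and $v_{\tau'}$, and take for $W$ the secant slope. Then (11) gives
$$[v_\tau-v_{\tau'}]\le C_\Lambda|\tau-\tau'| .$$
Now consider a Newton step from $v$ with $[v-v_\tau]\le1$. Its error satisfies the equation in (11) with
$$W=f'_\tau(v),\qquad r_1=f_\tau(v)+W(v_\tau-v)-f_\tau(v_\tau),\qquad r_2=r .$$
By (10), $|r_1|\le C_\Lambda\theta[v-v_\tau]^2$. Thus
$$[v+\delta v-v_\tau]\le C_\Lambda\big([v-v_\tau]^2+n_\tau^{-2}\big).$$
For large $n_\tau$, induction shows that the error is at most $C_\Lambda/n_\tau$ before each step and at most $1/n_\tau$ after it.

In the last step $[\delta v]\le C_\Lambda/n_\tau$. For large $n_\tau$ we obtain
$$|u_l-\psi(p_l)|\le C_\Lambda\theta/n_\tau^2\le\theta\omega_l/(2h_l).$$
The last Newton equation reads $p_l-c+Ku_l=r$, which gives the first bound in (9). The other two follow from Lemma 6(c) and Theorem 1, applied with $v=p_l-p_0$, $f=u_l-u_0$, $e=r-e_0$, $\gamma=2w_0+3\theta\omega_l$, and $g=5$. $\square$

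## 4 Weighted Continuation

It remains to show that a phase restores (C1)–(C3) with $\mu/2$ and the same $\Lambda$. Note that $n_\omega\le C\log\Lambda$. We take $\Lambda$ so large that also $n_\omega\ge1/\epsilon$.

**Growth of the weights.**

**Lemma 7.** *For $\Lambda$ sufficiently large in terms of $\epsilon$, and $n_\tau$ as in Theorem 2, all rounds satisfy the hypotheses of Theorem 2, and $\int_I\theta\omega_l\le2\epsilon\mu$. For each $\zeta\in\Omega$ there is a round $l$ such that*
$$|v(\zeta)|\le C\Lambda^{7/8}h_l(\zeta)\big(\|v\|_{x_l,\mu}+\|v\|_{x_0,\mu}\big)\qquad(v\in X). \tag{12}$$

*Proof.* By construction, $\omega_1\le\omega_l\le2\Lambda s_0$. By (6), $\int_I\theta\omega_1\le\epsilon\mu$.

Suppose the hypotheses hold up to round $l$. By (9) and Lemma 6(c), $\int_{2I}x_ls_0\le C\mu$. Each half $I'$ of $I$ has $3I'\subset2I$, so Lemma 5(b) gives
$$M_{x_l}(3I')\le\int_{2I}x_l|\pi_I|\le C\Lambda\sqrt{\mu/|I'|}.$$
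By Lemma 3, $I$ meets at most $C\Lambda^{3/4}$ cells of $\mathcal M(x_l,\mu)$. Lemma 6(a) and (5) now yield
$$\int_I\theta(\omega_{l+1}-\omega_l)\le2\int_{I\cap S_l}x_lh_l\le2\Lambda^{-7/8}\int_Ix_l\beta_{x_l}\le C\Lambda^{-1/8}\mu .$$
For large $\Lambda$ we have $Cn_\omega\Lambda^{-1/8}\le\epsilon$, which closes the induction.

A point belongs to at most $n_\omega-1$ of the sets $S_l$, since its weight doubles each time. Choose $l$ with $\zeta\notin S_l$. If $\beta_{x_l}\le\Lambda^{7/8}h_l$ at $\zeta$, then (12) follows from (5) and Lemma 4. Otherwise $\Lambda s_0\le\omega_l\le h_l$ at $\zeta$, and (12) follows from (C3). $\square$

**Averaging.**

**Theorem 3.** *For suitable $\epsilon$, $\Lambda$, and $n_\tau$, depending only on the orders and constants in (A), the triple $(u_+,p_+,s_+)$ is $\mu/2$-centered.*

*Proof.* Write $\bar\omega=\omega_{n_\omega}$ for the weight of the last round.

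*Interiority and (C1).* By concavity,
$$x_+\ge\sum_{l\ge0}\alpha_lx_l\ge\epsilon x_0>0 .$$
Outside $\Omega'$ we have $|p_+|<s_+$ and $s_+\ge h_l/(2n_\omega)$ for every round $l$.

Consider a set $Q'$ as in Lemma 5(d). By (9) and Lemma 6(c), $\int_{Q'}\theta(\sigma p_l)_-\le C\mu$. Hence $(\sigma p_l)_-\le Cs_0/\Lambda$ at some point of $Q'$. By Lemma 5(c) and (9), $p_l/s_0$ varies by at most $C/\Lambda$ on $Q$. Thus
$$\sigma p_l\ge|p_l|-Cs_0/\Lambda\quad\text{on }\Omega' .$$
Recall that $\sigma p_0>s_0/2$ on $\Omega'$. For $\Lambda$ large in terms of $\epsilon$, it follows that on $\Omega'$,
$$0<\sigma p_+<s_+,\qquad s_+\ge\frac\epsilon2s_0+\frac1{2n_\omega}\sum_{l\ge1}|p_l|. \tag{13}$$
Finally, (9) gives $\|e_+\|_a\le(\epsilon+n_\tau^{-2})\sqrt\mu\le\sqrt{\mu/2}$.

*Condition (C2).* We use the auxiliary mesh $\mathcal M'=\mathcal M(\epsilon x_0,\mu)$. By (4) and Lemma 3, each of its cells meets at most $C\epsilon^{-3/4}$ old cells. So a nonnegative function with integral at most $C\epsilon\mu$ on each old cell has integral at most $C\epsilon^{1/4}\mu$ on each cell of $\mathcal M'$.

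With $w_l=s_l-p_lu_l$ we have the identity
$$w_+=\sum_l\alpha_lw_l+\sum_{l<l'}\alpha_l\alpha_{l'}(u_l-u_{l'})(p_l-p_{l'}).$$
By Lemma 6(b), the first sum is at most $\epsilon w_0+3\theta\bar\omega$. The terms with $l=0$ in the second sum add up to at most $\epsilon\sum_{l'\ge1}\alpha_{l'}D_{l'}$. Both majorants are nonnegative, and their integrals over an old cell are at most $C\epsilon\mu$.

For $1\le l<l'$ put
$$f=u_l-u_{l'},\qquad v=p_l-p_{l'},\qquad\gamma=6\theta\bar\omega+\epsilon x_0|v| .$$
Lemma 6(b) gives $fv+\gamma\ge\epsilon x_0|v|$. By (9) and Lemma 7, $\int_I\gamma\le C\epsilon\mu$ on old cells, and $\|v+Kf\|_a\le2\epsilon\sqrt\mu$. For small $\epsilon$, Theorem 1 applies on $\mathcal M'$ with $g=C\epsilon^{1/4}\le1$. It bounds the integral of $fv$ over each cell of $\mathcal M'$ by $C\epsilon^{1/4}\mu$.

Altogether, $\int_{I'}w_+\le C\epsilon^{1/4}\mu$ for $I'\in\mathcal M'$. Since $x_+\ge\epsilon x_0$, (4) and Lemma 3 show that each cell of $\mathcal M(x_+,\mu/2)$ meets at most $C$ cells of $\mathcal M'$. As $w_+\ge0$, its integral over a new cell is at most $C\epsilon^{1/4}\mu$. This constant does not depend on $\Lambda$. We fix $\epsilon$ so that the bound is at most $\mu/2$.

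*Condition (C3).* Write $\|v\|_+=\|v\|_{x_+,\mu/2}$. For all $l\ge0$ we have $\|v\|_{x_l,\mu}\le2n_\omega\|v\|_+$. Outside $\Omega'$, (12) and $h_l\le2n_\omega s_+$ give
$$|v|\le C\Lambda^{7/8}n_\omega^2\,s_+\|v\|_+. \tag{14}$$

On a set $Q'$, Lemmas 5(d) and 7 provide a point $\zeta$ with $\bar\omega\le4\epsilon s_0/\Lambda$. Let $l$ be the round given by (12) for $\zeta$. At this point, $h_l\le|p_l|+2\bar\omega\le|p_l|+2s_0/\Lambda$.

Divide (12) by $s_0(\zeta)$ and transfer it to all of $Q'$ by Lemma 5(c). Since $[v]\le Cn_\omega\|v\|_+$ by Lemma 4, we obtain
$$|v|\le C\Lambda^{7/8}n_\omega\big(|p_l|+s_0/\Lambda\big)\|v\|_+\quad\text{on }Q' .$$
By (13), inequality (14) therefore holds on $\Omega'$ as well.

Now fix $\Lambda$ so large that all earlier requirements hold and $C\Lambda^{7/8}n_\omega^2\le\Lambda$. Finally, fix $n_\tau$ by Theorem 2. $\square$

**Linear convergence.**

**Theorem 4.** *Assume (A), and choose the parameters as in Theorem 3. For every $(\Omega,m)$ and every integrable $c$, Algorithm 1 is well defined. Each phase takes $n_\omega n_\tau$ inexact Newton steps. After $j$ phases, the iterate satisfies $|u|<1$ and*
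$$J(u)-\inf J\le C\mu_0\,2^{-5j/8}.$$
*For problem (1) under (O), the same bound holds for the cost error of the associated admissible control. In this case $C$ and $n_\omega n_\tau$ depend only on $A$, $E$, and $b_1,\dots,b_{n_u}$.*

*Proof.* The starting triple has $e=0$, $\int w\le\mu_0$, and $s\ge\sqrt{\mu_0}$. It is therefore $\mu_0$-centered. By Theorem 3, the triple after $j$ phases is $\mu$-centered with $\mu=2^{-j}\mu_0$.

For every $|u'|\le1$,
$$J(u)-J(u')=\int p(u'-u)-a\big(e,K(u'-u)\big)-\tfrac12\|K(u'-u)\|_a^2\le\int w+\tfrac12\|e\|_a^2 .$$
On each copy of $[0,1]$ we have $M_x\le m(\Omega)\le\sqrt{\mu_0}$. By Lemma 3, the mesh has at most $C(\mu_0/\mu)^{3/8}$ cells. Conditions (C1) and (C2) thus bound the error by $C\mu(\mu_0/\mu)^{3/8}=C\mu_02^{-5j/8}$.

The statement on (1) follows from Lemma 1 and the reduction to (2). $\square$

*Remark 3.* The rate is uniform in a Tikhonov parameter $\alpha\ge0$, since the term $\frac\alpha2\xi_i^2$ only changes $c$. It is also uniform over all discretizations of (2) obtained by replacing $m$ with a quadrature rule with positive weights.

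**A constant gap parameter does not suffice.** Let $p^*(t)=\min\{t^2,\frac34-t\}$, $u^*=\operatorname{sign}p^*$, and $y^*(t)=\int_0^tu^*\,dt$. Consider
$$\text{minimize}\quad J(u)=\int_0^1\Big(\tfrac12(y-y^*)^2-p^*u\Big)dt,\qquad\dot y=u,\quad y(0)=0,\quad|u|\le1 .$$
This problem satisfies (O). Its usual central path consists of the minimizers $u_\mu$ of $J(u)-\mu\int_0^1\log(1-u^2)\,dt$. Short step methods such as the one in [13] change the slacks by a bounded factor per step.

**Theorem 5.** *Let $\mu_j\to0$, and suppose that $1-|u_{\mu_{j+1}}|\ge\vartheta(1-|u_{\mu_j}|)$ on $[0,1]$ for some $\vartheta>0$ and all $j$. Then $\limsup_jj^3\mu_j>0$.*

*Proof.* We have $u_\mu=\Psi(p_\mu/\mu)$ with $p_\mu=p^*+v$, where
$$v(t)=\int_0^1\big(1-\max\{t,t'\}\big)f(t')\,dt',\qquad f=u^*-u_\mu .$$
Since $\int_0^1|p^*f|\,dt\le J(u_\mu)-J(u^*)\le\mu$, we get $f\to0$ in $L_1$ and $v\to0$ in $C^1$. For small $\mu$, therefore, $-\frac32\le p_\mu'\le-\frac12$ on $(\frac12,1)$. The function $p_\mu$ has exactly one zero $t_\mu$ there, and $t_\mu\to\frac34$.

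Put $\varrho=|t_\mu-\frac34|+\mu\log(1/\mu)$. From
$$\frac1{2+|z|}\le1-|\Psi(z)|\le\frac2{1+|z|} \tag{15}$$
we obtain $\int_{1/2}^1|f|\,dt\le C\varrho$. Also $|v(\frac34)|=|p_\mu(\frac34)|\le C\varrho$, and $f\ge0$ on $(0,\frac12]$. Hence $\int_0^{1/2}f\,dt\le C\varrho$ and $|v|\le C\varrho$. Using (15) again,
$$C\varrho\ge\int_0^{1/2}\frac{\mu\,dt}{2\mu+t^2+C\varrho}\ge\frac{\mu}{C\sqrt\varrho}.$$
So $|t_\mu-\frac34|\ge\mu^{2/3}/C$ for small $\mu$.

At $t_{\mu_j}$ we have $u_{\mu_j}=0$. The hypothesis and (15) thus give $|t_{\mu_j}-t_{\mu_{j+1}}|\le4\mu_{j+1}/\vartheta$ for large $j$. With $\Sigma_j=\sum_{i\ge j}\mu_i$, this implies $\mu_j^{2/3}\le C\Sigma_j/\vartheta$.

If $\Sigma_j=\infty$, the claim is clear. Otherwise $\Sigma_j-\Sigma_{j+1}\le(C\Sigma_j/\vartheta)^{3/2}$, so the increments of $\Sigma_j^{-1/2}$ are bounded. Then $\liminf_jj^2\Sigma_j>0$, which excludes $\mu_j=o(j^{-3})$. $\square$

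## Conclusion

Linear convergence in function space persists when a quadratic tracking term couples the controls in time, provided that (O) holds and the gap parameter adapts locally. The rate does not depend on the target, the bounds, the control cost, or the switching structure. Along the usual central path, short steps can be limited to an algebraic rate even for a scalar state.

The number of Newton steps per phase provided by the proof is very large, and no bound on the total arithmetic work is claimed. The proof does not cover several inputs with nonorthogonal directions $d_i$, orders that change in time, or terminal constraints.
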